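\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lt}{\mathcal{L}^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Asymptotic Global Optimality of Distance Based Coverage\\
with Summed Gaussian Sensors on a Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ mobile agents which descend a distance between a known
target density and the sum of their Gaussian sensing functions of
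width $\sigma$. The region is a flat torus of any dimension $n$, and
the target is positive and Lipschitz. We treat a class of distances
which contains the $\Lt$, $\chi^2$, Hellinger and reverse
Kullback--Leibler distances. When the agents and the target have the
same total mass, we prove that every local minimum reproduces the
target as $\sigma\to0$ and $N\sigma^n\to\infty$, with a rate. The
condition on $N$ is necessary even for global minima. For the forward
Kullback--Leibler divergence we obtain the same conclusion when
$N\sigma^n\ge C\log^2(1/\sigma)$. We determine which distances in the
class remain free of bad local minima when the masses differ. For a
subclass containing $\Lt$ and $\chi^2$, and for small $\sigma$ and
large $N\sigma^n$, the gradient control law reaches a prescribed
accuracy in a time independent of $N$ and $\sigma$, except from a set
of initial configurations of volume at most $e^{-cN/\sigma^2}$.
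\end{abstract}

\section{Introduction}
\label{sec:intro}
Coverage control asks a team of mobile sensors to spread over a region
according to a density function. Since \citet{cortes2004}, the usual
design has been to choose a cost and let each agent follow its
gradient. The cost is not convex in the positions. The usual guarantee
is therefore convergence to a critical configuration, which says
little about how well the region is finally covered.

\citet{razak2019} proposed a general way of choosing the cost. The
sensing functions of the agents are combined, by a maximum or by a
sum, into an \emph{aggregate density} $f_P$, and one minimizes a
distance between $f_P$ and the target density $\phi$. They analyzed
the maximum, for which the Kullback--Leibler divergence gives
locational optimization and the $\Lt$ distance gives a new centroidal
law. That law requires $f_P\le\min\phi$, which, as they point out,
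limits how well $f_P$ can match $\phi$. The sum has no such
limitation, but they did not analyze it. Their framework thus raises
the following question. For which distances, and with how many agents,
does local descent actually make $f_P$ match $\phi$?

Guarantees relative to the global optimum have been obtained by
preparing the initial positions, as in \citet{deshpande2014} for
locational optimization. \citet{merigot2021} bound the Wasserstein
error reached from well separated initial points. The summed cost also
appears in three other settings. With the Kullback--Leibler divergence
it is the population likelihood of an equally weighted Gaussian
mixture, which can have arbitrarily bad local optima \citep{jin2016}.
With the $\Lt$ distance it is a kernel energy of the kind studied by
\citet{arbel2019}, whose global convergence results need conditions
along the trajectory. Finally, the gradient law is the \emph{blob
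method} for nonlinear diffusion
\citep{oelschlager1990,lions2001,carrillo2019}. The closest work is
\citet{craig2023}, where the $\chi^2$ blob method is applied to
multi-agent coverage and shown to approach the target. Their proof
follows the particles along a solution of a continuum equation, and
needs $N$ to be exponentially large in a power of $1/\sigma$.
Arguments of this type do not describe the local minima of the
particle cost.

In this work we study the particle cost directly, on a flat torus of
dimension $n$ with a known positive Lipschitz target. We consider the
\emph{admissible} distances of Definition~\ref{def:adm}, which include
$\Lt$, $\chi^2$, Hellinger and reverse Kullback--Leibler. Except in
item 2, suppose that $f_P$ and $\phi$ have the same mass.
\begin{enumerate}
\item Every local minimum satisfies
$\|f_P-\phi\|_1\le C(\sigma+(N\sigma^n)^{-\theta/2})$, where
$\theta\in(0,1]$ depends on the distance (Theorem~\ref{thm:main}). As
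$\sigma\to0$, no configuration matches $\phi$ unless
$N\sigma^n\to\infty$ (Proposition~\ref{prop:sharp}). So for narrow
sensors, all local minima succeed as soon as the global minimum does.
\item An admissible distance is asymptotically free of bad local
minima for all targets and all masses if and only if the marginal gain
from sensing an unattended point does not depend on the target density
there (Theorem~\ref{thm:class}). Of the four examples, only $\Lt$
fails this test.
\item For the forward divergence used by \citet{razak2019}, which is
not admissible, every local minimum satisfies
$d_{KL}(\phi,f_P)\le C(\sigma^2+(N\sigma^n)^{-1})$, provided that
$N\sigma^n\ge C\log^2(1/\sigma)$ (Theorem~\ref{thm:kl}).
\item For admissible distances with exponent $\alpha>1$, such as $\Lt$
and $\chi^2$, the gradient law reaches any prescribed accuracy in a
time independent of $N$ and $\sigma$, once $\sigma$ is small and
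$N\sigma^n$ is large. The exceptional initial configurations have
volume at most $e^{-cN/\sigma^2}$ (Theorem~\ref{thm:time}). On the
torus, this reduces the number of agents needed for coverage from
exponential to the optimal order $\sigma^{-n}$.
\end{enumerate}

The proofs use the two optimality conditions at different scales. The
second order condition makes $f_P$ nearly constant over distances of
order $\sigma$. Once this is known, the first order condition becomes
a balance of pressure, which carries the information across the whole
region. Several ingredients are borrowed. Splitting the divergence of
a particle velocity field into a dissipation and a small
self-interaction is the idea of \citet{banerjee2025} for Stein
variational gradient descent. Here that splitting alone gives a small
Fisher information only when $N\sigma^{n+2}\to\infty$. Passing to the
limit in a stress balance is a standard way to study non-minimizing
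critical points \citep{sandier2007}, and the compactness step in
Lemma~\ref{lem:pl} is the strong constancy argument of
\citet{allard1986}.

Section~\ref{sec:problem} sets up the problem.
Section~\ref{sec:stable} treats admissible distances, and
section~\ref{sec:kl} treats the forward Kullback--Leibler divergence.
The control law is analyzed in section~\ref{sec:control}, and
section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}
\label{sec:problem}
Let $\Q=\R^n/\mathbb{Z}^n$, and let $\phi:\Q\to(0,\infty)$ be
Lipschitz. Functions on $\Q$ are identified with periodic functions on
$\R^n$. For $0<\sigma\le1/2$ put
\[
 k(x)=(2\pi\sigma^2)^{-n/2}e^{-|x|^2/2\sigma^2},\qquad
 K(x)=\sum_{j\in\mathbb{Z}^n}k(x+j).
\]
The agents are at $P=(p_1,\dots,p_N)\in\Q^N$ and share a total sensing
mass $m>0$. The aggregate density and the cost are
\[
 f_P(q)=\frac mN\sum_{i=1}^N K(q-p_i),\qquad
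 E(P)=\int_\Q D\big(\phi(q),f_P(q)\big)\,dq .
\]
We write $M=N\sigma^n$, which is the mean number of agents in a cube
of side $\sigma$. The gradient and Laplacian with respect to $p_i$ are
denoted by $\nabla_i$ and $\Delta_i$.

\begin{definition}
A configuration is \emph{stable} if $\nabla_iE=0$ and $\Delta_iE\ge0$
for every $i$.
\end{definition}

Every local minimum is stable. So is every configuration which no
single agent can improve by a small move.

\subsection{Choice of the distance}
Subscripts on $D(a,r)$ denote partial derivatives.

\begin{definition}
\label{def:adm}
A smooth function $D$ on $(0,\infty)^2$ with $D(a,a)=D_r(a,a)=0$ is
\emph{admissible with exponent} $\alpha\in(0,2]$ if, for all $r>0$ and
locally uniformly in $a$,
\[
 c\,r^{\alpha-2}\le D_{rr}\le C r^{\alpha-2},\qquad
 |D_{rra}|\le Cr^{\alpha-2},
\]
and, in the case $\alpha\le1$, also $|D_{ra}|\le Cr^{\alpha-1}$.
\end{definition}

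Such a $D$ is nonnegative and extends continuously to $r=0$. For
$\alpha>1$, integration gives $|D_{ra}|\le C(1+r^{\alpha-1})$. In all
cases, therefore,
\begin{equation}
 D_{ra}^2/D_{rr}\le C(1+r^\alpha).
 \label{eq:dra}
\end{equation}
Put $\ell(a)=\lim_{r\downarrow0}D_r(a,r)\in[-\infty,0)$. The main
examples are as follows.
\begin{center}
\begin{tabular}{llcc}
\toprule
Distance & $D(a,r)$ & $\alpha$ & $\ell(a)$\\
\midrule
$\Lt$ & $(r-a)^2$ & $2$ & $-2a$\\
$\chi^2$ & $(r-a)^2/a$ & $2$ & $-2$\\
Reverse Kullback--Leibler & $r\log(r/a)-r+a$ & $1$ & $-\infty$\\
Hellinger & $(\sqrt r-\sqrt a)^2$ & $1/2$ & $-\infty$\\
\bottomrule
\end{tabular}
\end{center}

\begin{assumption}
\label{ass:pos}
There is a continuous function $\rho_\star>0$ with $\int\rho_\star=m$
such that $D_r(\phi,\rho_\star)$ is a constant, denoted by $c_\star$.
\end{assumption}

If $m=\int\phi$, the assumption holds with $\rho_\star=\phi$. In
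general $\rho_\star$ is Lipschitz, and by convexity it minimizes
$\int D(\phi,\cdot)$ among all densities of mass $m$. Thus
$E(P)\ge E_\star:=\int D(\phi,\rho_\star)$ for every $P$.

Throughout, $C$ and $c$ are positive constants which may depend on
$n,D,\phi,m$, but not on $N,\sigma,P$. We write $\asymp$ for equality
up to such constants, and set
\[
 \theta=\min(\alpha,1),\qquad \eps=\sigma+M^{-\theta/2}.
\]
Thus $\eps\to0$ means that $\sigma\to0$ and $N\sigma^n\to\infty$.

Let $\Delta^{-1}$ be the inverse Laplacian on $\Q$, taken to be zero
on constants. We use the following standard facts
\citep{stein1970,giaquinta2012}. The kernel of $\nabla\Delta^{-1}$ is
integrable. The operator $\nabla^2\Delta^{-1}$ is bounded on $L^s$ for
$1<s<\infty$, and from $L^1$ to weak $L^1$. For such $s$ and a fixed
positive Lipschitz function $a$, a solution $v\in W^{1,s}(\Q)$ of
$\dv(a\nabla v)=\dv h$ satisfies $\|\nabla v\|_s\le C\|h\|_s$.

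\subsection{The number of agents}
\begin{proposition}
\label{prop:sharp}
Let $g$ be positive and continuous. If $\sigma\to0$ and
$\|f_P-g\|_1\to0$ along a sequence of configurations, then
$N\sigma^n\to\infty$.
\end{proposition}

\begin{proof}
Suppose that $M\le M_0$ along a subsequence. By averaging over $x$, we
can choose points $x\in\Q$, which we may assume converge to some
$x_\infty$, such that
\[
 \int_{\R^n}|f_P-g|(x+\sigma y)\,(1+|y|)^{-n-1}dy\to0 .
\]
We have $f_P(x+\sigma\,\cdot)=k_1*\mu$, where $k_1$ is the standard
Gaussian and $\mu$ is a sum of atoms of mass $m/M$. The integrals
$\int(1+|y|)^{-n-1}d\mu$ are bounded. Hence a subsequence of the $\mu$
converges, vaguely and as tempered distributions, to a measure
$\mu_\infty$ with $k_1*\mu_\infty=g(x_\infty)$. The Fourier transform
of $k_1$ has no zeros, so $\mu_\infty=g(x_\infty)\,dy$. A small ball
then eventually has $\mu$-mass strictly between $0$ and $m/M_0$, which
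is impossible.
\end{proof}

\section{Coverage with Admissible Distances}
\label{sec:stable}
In this section $D$ is admissible, and we write $\rho=f_P$. Let
$\mathcal{P}\subset\R^n$ be the multiset of all periodic copies of the
agents, and write $p\sim i$ if $p$ is a copy of $p_i$. For
$p\in\mathcal{P}$ define
\[
 z_p=\frac{q-p}{\sigma},\qquad
 w_p(q)=\frac{m\,k(q-p)}{N\rho(q)},\qquad
 \av{h}(q)=\sum_{p\in\mathcal{P}}w_p(q)\,h_p .
\]
The number $w_p(q)$ is the share of $p$ in sensing the point $q$, and
the shares add up to one. Inside the brackets, a function on $\R^n$ is
evaluated at $p$ unless another argument is shown. Note that
$\sigma\nabla\rho=-\rho\av{z}$. We also put
\[
 \xi=D_r(\phi,\rho),\qquad F=\rho\nabla\xi,\qquad
 W=\frac{\sigma|\nabla\xi|}{\sqrt{D_{rr}(\phi,\rho)}},\qquad
 Z=\av{e^{2|z|}},
\]
so that $\sigma|F|\le C\rho^{\alpha/2}W$. Differentiating under the
integral and integrating by parts gives
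\begin{align}
 \nabla_iE&=\int_\Q F\sum_{p\sim i}w_p ,\label{eq:grad}\\
 \sigma^2\Delta_iE&=\int_\Q\sigma F\cdot\sum_{p\sim i}w_pz_p
 +\int_\Q\rho^2D_{rr}\Big|\sum_{p\sim i}w_pz_p\Big|^2 .\label{eq:lap}
\end{align}
We call the last integral the \emph{self-interaction}.

\subsection{First and second variations}
For $0\le\delta\le1$, a \emph{$\delta$-weight} is a periodic function
$\eta\ge0$ such that $\eta(x)\le e^{\delta|x-y|/\sigma}\eta(y)$ for all
$x,y$. Let $\kappa_\delta$, for $\delta>0$, be the probability density
on $\R^n$ proportional to $e^{-\delta|x|/\sigma}$. Then
$\kappa_\delta*h$ is a $\delta$-weight for every periodic $h\ge0$. The
next three lemmas hold for every configuration.

\begin{lemma}
\label{lem:mom}
For $s>0$, $t\ge0$ and every $1$-weight $\eta$,
\[
 \int\eta\rho^sZ^t\le C_{s,t}\int\eta\rho^s,\qquad
 \rho(q)^s\le C_s\,\sigma^{-n}\int_{B(q,\sigma)}\rho^s .
\]
\end{lemma}

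\begin{proof}
Completing the square gives
$\rho(q)\av{e^{y\cdot z}}=e^{|y|^2/2}\rho(q-\sigma y)$ for $y\in\R^n$.
Let $A=2\max(1,t/s)$. By Jensen's inequality,
\[
 Z^{t/s}\le\av{e^{A|z|}}\le\sum_y\av{e^{y\cdot z}},
\]
where $y$ runs over the $2n$ vectors of length $A\sqrt n$ on the
coordinate axes. Hence $\rho^sZ^t\le C\sum_y\rho(q-\sigma y)^s$, and
the first claim follows by translation. Next,
$\av{e^{y\cdot z}}\av{e^{-y\cdot z}}\ge1$. So for each $|y|\le1$, one of
the values $\rho(q\pm\sigma y)$ is at least $e^{-1/2}\rho(q)$. This
gives the second claim.
\end{proof}

\begin{lemma}
\label{lem:second}
For every $\delta$-weight $\eta$,
\[
 \sigma^2\sum_i\eta(p_i)\Delta_iE\le-\frac12\int\eta W^2
 +C(\sigma^2+\delta^2)\int\eta(1+\rho^\alpha)
 +CM^{-\theta}\int\eta\rho^{\alpha-\theta},
\]
with $C$ independent of $\delta$ and $\eta$.
\end{lemma}

\begin{proof}
The first terms of \eqref{eq:lap} contribute the integral of
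\[
 \sigma F\cdot\av{\eta z}
 =-\eta(q)\,\sigma^2\nabla\xi\cdot\nabla\rho
 +\sigma F\cdot\av{(\eta-\eta(q))z}.
\]
Since $\nabla\rho=(\nabla\xi-D_{ra}\nabla\phi)/D_{rr}$, inequality
\eqref{eq:dra} gives
\[
 \sigma^2\nabla\xi\cdot\nabla\rho
 \ge W^2-C\sigma W(1+\rho^\alpha)^{1/2}.
\]
Since $|\eta(p)-\eta(q)|\le\delta|z_p|e^{|z_p|}\eta(q)$, the other term
is at most $C\delta\,\eta(q)W\rho^{\alpha/2}Z$. Young's inequality and
Lemma~\ref{lem:mom} now give the first two terms of the claim.

For the self-interaction, use $\eta(p_i)\le e^{|z_p|}\eta(q)$ for each
$p\sim i$, and the Cauchy--Schwarz inequality:
\[
 \eta(p_i)\Big|\sum_{p\sim i}w_pz_p\Big|^2
 \le\eta(q)\Big(\sum_{p\sim i}w_p^{2-\theta}\Big)
 \Big(\sum_{p\sim i}w_p^{\theta}|z_p|^2e^{|z_p|}\Big).
\]
We have $w_p\le Ce^{-|z_p|^2/2}/(M\rho)$, and the $z_p$ with $p\sim i$
form a grid of spacing at least $2$. So the last factor is at most
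$C(M\rho)^{-\theta}$. To finish, sum over $i$ and use
$\sum_pw_p^{2-\theta}\le1$ and $\rho^2D_{rr}\le C\rho^\alpha$.
\end{proof}

In particular, every stable configuration satisfies
\begin{equation}
 \int\eta W^2\le C(\eps+\delta)^2\int\eta(1+\rho^\alpha)
 \quad\text{for every $\delta$-weight $\eta$.}
 \label{eq:fisher}
\end{equation}

\begin{lemma}
\label{lem:first}
If $X$ is a vector field on $\Q$ with $|\nabla X|\le\eta$ for a
$1$-weight $\eta$, then
\[
 \Big|\int F\cdot X\Big|\le\sum_i|X(p_i)|\,|\nabla_iE|
 +C\int\eta W\rho^{\alpha/2}Z .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:grad}, $\sum_iX(p_i)\cdot\nabla_iE=\int F\cdot\av X$.
Integrating $\nabla X$ along a segment gives
$|X(p)-X(q)|\le\sigma|z_p|e^{|z_p|}\eta(q)$. Hence
$|\av X-X|\le\sigma\eta Z$, and the claim follows from
$\sigma|F|\le C\rho^{\alpha/2}W$.
\end{proof}

\subsection{The pressure}
Define
\[
 \Pi(a,r)=\int_0^r sD_{rr}(a,s)\,ds,\qquad b(a,r)=rD_{ra}-\Pi_a .
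\]
Both functions are continuous up to $r=0$. The function $\Pi$ is
strictly increasing in $r$, with $\Pi\asymp r^\alpha$ and
$|b|\le C(1+\Pi)$. We call $\psi=\Pi(\phi,\rho)$ the \emph{pressure}.
The chain rule gives
\begin{equation}
 F=\rho\nabla\xi=\nabla\psi+b(\phi,\rho)\nabla\phi .
 \label{eq:balance}
\end{equation}
Consequently $\psi=\psi_0+\psi_1$, where
\begin{equation}
 \psi_0=\int\psi-\Delta^{-1}\dv\big(b(\phi,\rho)\nabla\phi\big),\qquad
 \psi_1=\Delta^{-1}\dv F .
 \label{eq:split}
\end{equation}
We first identify the densities for which the right side of
\eqref{eq:balance} vanishes.

\begin{lemma}
\label{lem:limit}
Let Assumption~\ref{ass:pos} hold. Suppose that $g\ge0$ has mass $m$,
that $\Pi(\phi,g)\in L^1$, and that
$\nabla[\Pi(\phi,g)]+b(\phi,g)\nabla\phi=0$ in the sense of
distributions. Then $g=\rho_\star$.
\end{lemma}

\begin{proof}
Since $|b|\le C(1+\Pi)$, the function $\log(1+\Pi(\phi,g))$ is
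Lipschitz. So $g$ is continuous, and locally Lipschitz on $\{g>0\}$.
By \eqref{eq:balance}, $D_r(\phi,g)$ is constant on each component of
this set. The masses agree, so $g\ge\rho_\star$ at some point. On the
component of that point $D_r(\phi,g)\ge c_\star$, and thus
$g\ge\rho_\star\ge\min\rho_\star>0$. The component is therefore closed,
and equals $\Q$. Comparing masses again gives $g=\rho_\star$.
\end{proof}

Next we show that stable configurations cannot concentrate.

\begin{lemma}
\label{lem:ls}
For each $s\in(1,\infty)$ there are $\eps_s,C_s>0$ such that
$\|\psi\|_s\le C_s$ for every stable configuration with
$\eps\le\eps_s$.
\end{lemma}

\begin{proof}
Let $0<\delta\le1$ and $v=\kappa_\delta*(1+\psi)$. For a smooth vector
field $Y$, apply Lemma~\ref{lem:first} with $X=\kappa_\delta*Y$ and
$\eta=\kappa_\delta*|\nabla Y|$. By the Cauchy--Schwarz inequality,
\eqref{eq:fisher} and Lemma~\ref{lem:mom},
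\[
 \Big|\int F\cdot X\Big|\le C(\eps+\delta)\int\eta(1+\psi)
 =C(\eps+\delta)\int|\nabla Y|\,v .
\]
With \eqref{eq:balance}, this gives
\[
 \Big|\int v\dv Y\Big|
 \le C(\eps+\delta)\int|\nabla Y|\,v+C\int|Y|\,v .
\]
Take $Y=\nabla\Delta^{-1}h$, so that $\dv Y=h-\int h$, and take the
supremum over smooth $h$ in the unit ball of the dual of $L^s$. If $G$
is the modulus of the kernel of $\nabla\Delta^{-1}$, we obtain
\[
 \|v\|_s\le\|v\|_1+C_s(\eps+\delta)\|v\|_s+C\|G*v\|_s .
\]
Write $G$ as a bounded function plus a function of small $L^1$ norm.
This bounds the last term by $\frac14\|v\|_s+C\|v\|_1$. Now fix $\delta$
and $\eps_s$ so that $C_s(\eps_s+\delta)\le\frac14$. Then
$\|v\|_s\le C\|v\|_1$.

For this fixed $\delta$, the second part of Lemma~\ref{lem:mom} gives
$\psi\le C_sv$ pointwise. Therefore
$\|\rho^\alpha\|_s\le C_s(1+\|\rho^\alpha\|_1)$. If $\alpha\le1$, the
right side is bounded because $\int\rho=m$. If $\alpha>1$, we conclude
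by the interpolation inequality
$\|\rho\|_\alpha\le m^\lambda\|\rho\|_{\alpha s}^{1-\lambda}$, which
holds for some $\lambda\in(0,1)$.
\end{proof}

\subsection{Optimality of stable configurations}
\begin{theorem}
\label{thm:main}
Let $\phi$ be positive and Lipschitz on the torus, let $D$ be
admissible, and let Assumption~\ref{ass:pos} hold. Then every stable
configuration satisfies
\[
 \|f_P-\rho_\star\|_1\le C\big(\sigma+(N\sigma^n)^{-\theta/2}\big).
\]
Moreover $E(P)\to E_\star$ as $\sigma\to0$ and $N\sigma^n\to\infty$,
uniformly over stable configurations. If $m=\int\phi$, these
statements hold with $\rho_\star=\phi$ and $E_\star=0$.
\end{theorem}

\begin{proof}
Since $\|\rho-\rho_\star\|_1\le2m$, we may assume that $\eps$ is small.
By Lemma~\ref{lem:ls}, $\rho$ is then bounded in any fixed $L^s$.

\emph{Step 1: $\psi_1$ is small.} Taking $\eta=1$ and $\delta=0$ in
\eqref{eq:fisher} gives $\|W\|_2\le C\eps$. By H\"older's inequality
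and Lemma~\ref{lem:mom},
\[
 \sigma\|F\|_{3/2}\le C\|W\rho^{\alpha/2}Z\|_{3/2}
 \le C\|W\|_2\|\rho^{\alpha/2}Z\|_6\le C\eps .
\]
For a smooth field $Y$, apply Lemma~\ref{lem:first} to $X=\kappa_1*Y$
with $\eta=\kappa_1*|\nabla Y|$, and note that
$\|Y-X\|_3\le C\sigma\|\nabla Y\|_3$. This gives
$|\int F\cdot Y|\le C\eps\|\nabla Y\|_3$. By duality, with
$Y=\nabla\Delta^{-1}h$,
\begin{equation}
 \|\psi_1\|_{3/2}\le C\eps .
 \label{eq:psi1}
\end{equation}

\emph{Step 2: convergence.} Consider any sequence of stable
configurations with $\eps\to0$. By \eqref{eq:split}, $\psi_0$ is
bounded in $W^{1,2n}$, so a subsequence converges uniformly. By
\eqref{eq:psi1}, $\psi$ converges in measure to the same limit. Hence
$\rho$ converges in measure, and so in every $L^s$, to a density $g$
of mass $m$. Step 1 shows that $F\to0$ as a distribution. Passing to
the limit in \eqref{eq:balance} and applying Lemma~\ref{lem:limit}
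gives $g=\rho_\star$.

The sequence was arbitrary. So, uniformly over stable configurations,
$\|\psi_0-\Pi(\phi,\rho_\star)\|_\infty\to0$ and
$\|\rho-\rho_\star\|_2\to0$. Since $D(\phi,r)\le C(1+r^2)$, we also
get $E(P)\to E_\star$.

\emph{Step 3: the rate.} For small $\eps$, define $\rho_0$ by
$\Pi(\phi,\rho_0)=\psi_0$, and let $\xi_0=D_r(\phi,\rho_0)$. By Step 2,
$\rho_0$ is uniformly close to $\rho_\star$, so its values lie in a
fixed compact subset of $(0,\infty)$. It follows that
\begin{equation}
 |b(\phi,\rho)-b(\phi,\rho_0)|\le C|\psi_1|,\qquad
 |\rho-\rho_0|\le C(1+\rho)|\psi_1| .
 \label{eq:compare}
\end{equation}
Indeed, where $\rho_0/2\le\rho\le2\rho_0$ these bounds follow from
smoothness, and elsewhere $|\psi_1|\ge c(1+\psi)$.

By \eqref{eq:split}, the field $\nabla\psi_0+b(\phi,\rho)\nabla\phi$ is
divergence free. Using \eqref{eq:balance} for $\rho_0$, we get
\[
 \dv(\rho_\star\nabla\xi_0)=\dv\Big[(\rho_\star-\rho_0)\nabla\xi_0
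 +\big(b(\phi,\rho_0)-b(\phi,\rho)\big)\nabla\phi\Big].
\]
Apply the elliptic estimate in $L^{3/2}$. The first term on the right
is absorbed, because $\|\rho_\star-\rho_0\|_\infty$ is small. By
\eqref{eq:psi1} and \eqref{eq:compare},
$\|\nabla\xi_0\|_{3/2}\le C\eps$. Thus $\|\xi_0-\bar\xi\|_1\le C\eps$,
where $\bar\xi=\int\xi_0$.

The same two inequalities give $\|\rho-\rho_0\|_1\le C\eps$, and hence
$|\int(\rho_0-\rho_\star)|\le C\eps$. By the mean value theorem,
$\rho_0-\rho_\star=\omega\,(\xi_0-c_\star)$ for a function
$\omega\asymp1$. Integrating this identity gives
$|\bar\xi-c_\star|\le C\eps$. Therefore
$\|\rho_0-\rho_\star\|_1\le C\eps$, and the theorem follows.
\end{proof}

\subsection{Arbitrary sensing mass}
A team need not have enough sensing mass to reproduce $\phi$. For the
$\Lt$ distance, Assumption~\ref{ass:pos} holds exactly when
$m>\int(\phi-\min\phi)$. The next theorem shows which distances work
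for every $m$. Here $-\ell(a)$ is the marginal gain from sensing an
unattended point at which the target density is $a$.

\begin{theorem}
\label{thm:class}
For an admissible $D$, the following are equivalent.
\begin{enumerate}
\item The value $\ell(a)\in[-\infty,0)$ does not depend on $a$.
\item For every positive Lipschitz $\phi$ and every $m>0$, we have
$E(P)-\min E\to0$ as $\eps\to0$, uniformly over stable configurations.
\end{enumerate}
If statement 1 fails, there are a smooth positive $\phi$ and $m,c>0$
such that, for all small $\eps$, some local minimum has
$E(P)\ge\min E+c$.
\end{theorem}

\begin{proof}
Suppose that statement 1 holds. Then $|D_{ra}|\le CrD_{rr}$. For
$\alpha\le1$ this is part of Definition~\ref{def:adm}, and for
$\alpha>1$ it follows from $D_r=\ell+\int_0^rD_{rr}$. The level curves
of $D_r$ solve $dr/da=-D_{ra}/D_{rr}$, so $|d\log r/da|\le C$ along
them. They therefore extend over the whole range of $\phi$. If
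$r(\cdot)$ is the curve with $r(\min\phi)=r_0$, then $\int r(\phi)$ is
continuous in $r_0$ and comparable to $r_0$. So
Assumption~\ref{ass:pos} holds for every $m$, and
Theorem~\ref{thm:main} gives statement 2.

Suppose that statement 1 fails. Then $\alpha>1$, $\ell$ is finite and
continuous, and
\begin{equation}
 \ell(a)\le D_r(a,r)\le\ell(a)+Cr^{\alpha-1}.
 \label{eq:ell}
\end{equation}
Choose $a_0,a_2$ with $\ell(a_0)>\ell(a_2)$. Let $a_1$ be the first
point from $a_0$ towards $a_2$ at which $\ell$ equals the average of
these two values. Choose closed balls $A'\subset\operatorname{int}A$
and $A''$ disjoint from $A$. Let $\phi$ be smooth and positive, equal
to $a_0$ on $\partial A$, to $a_1$ on $A'$ and to $a_2$ on $A''$, with
values between $a_0$ and $a_1$ on $A$. Below we assume $M\ge1$, the
constants do not depend on $m$, and $o(1)$ refers to $\sigma\to0$.

Let $P$ minimize $E$ over $A^N$, and suppose that $p_i\in\partial A$.
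By \eqref{eq:ell}, removing this agent lowers the cost by at least
$\frac mN(\ell(a_0)-o(1))$. Reinserting it at a uniformly random point
of $A'$ raises the cost, on average, by at most
\[
 \frac mN\,\frac1{|A'|}\int_{A'}K*\Big[\ell(\phi)
 +C(\rho+Cm/M)^{\alpha-1}\Big]
 \le\frac mN\big(\ell(a_1)+o(1)+Cm^{\alpha-1}\big).
\]
Both amounts are signed, and we used Jensen's inequality with
$\alpha-1\le1$. For small $m$ and $\sigma$ this contradicts
minimality. So all agents are interior to $A$, and $P$ is a local
minimum on $\Q^N$. By \eqref{eq:ell},
\[
 E(P)\ge\int D(\phi,0)+m\big(\ell(a_1)-o(1)\big).
\]
On the other hand, agents placed independently and uniformly in $A''$
have $\mathbb{E}\int\rho^2\le Cm^2$. Hence
\[
 \min E\le\int D(\phi,0)+m\big(\ell(a_2)+o(1)\big)+Cm^\alpha .
\]
Since $\ell(a_1)>\ell(a_2)$, a small fixed $m$ gives the stated gap.
\end{proof}

\section{Kullback--Leibler Coverage}
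\label{sec:kl}
We now let $m=\int\phi$ and
\[
 E(P)=d_{KL}(\phi,f_P)=\int_\Q\phi\log(\phi/f_P).
\]
This corresponds to $D=a\log(a/r)-a+r$, for which $D_{rr}=a/r^2$.
Formulas \eqref{eq:grad} and \eqref{eq:lap} remain valid, with
$\rho^2D_{rr}=\phi$ and $F=\phi\nabla u$, where $u=\log(\rho/\phi)$.
However, the self-interaction is no longer small where agents are
sparse. We must show that a stable configuration has no sparse region.

In this section $P$ is stable and \emph{lengths are measured in units
of $\sigma$}. Thus $z_p=q-p$, the period is $1/\sigma$, and
$|\nabla\phi|\le C\sigma$. Integrals are over $\R^n$ unless indicated.
Put
\[
 S(q)=\sum_{p\in\mathcal{P}}e^{-|q-p|^2/2}.
\]
This is a constant multiple of $\rho$, and its mean is
$(2\pi)^{n/2}M$. A unit cube containing $p$ contains at most
$e^{n/2}S(p)$ points of $\mathcal{P}$. Consequently
\begin{equation}
 \sum_{p\in I}\frac1{S(p)}\le e^{n/2}
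 \quad\text{for every unit cube $I$.}
 \label{eq:cube}
\end{equation}
We also have
\begin{equation}
 \frac1{w_p(p+y)}=\sum_{p'\in\mathcal{P}}
 e^{-|p'-p|^2/2+y\cdot(p'-p)} .
 \label{eq:share}
\end{equation}
In particular $w_p$ is log-concave, and $w_p(p)=1/S(p)$.

\subsection{A Harnack inequality}
\begin{lemma}
\label{lem:cell}
There are constants $S_0$ and $R$ such that, if $S(p)\ge S_0$, then
$w_p(p+y)\le w_p(p)/4$ for $|y|=R$, and
\begin{equation}
 w_p\le\frac{Ce^{-c|z_p|}}{S(p)},\qquad
 \int\phi w_p\nabla u=0,\qquad
 -\int\phi w_p\,z_p\cdot\nabla u\le\frac C{S(p)^2}.
 \label{eq:cell}
\end{equation}
\end{lemma}

\begin{proof}
Put the origin at $p$, and write $w=w_p$ and $z=z_p$. Since $S$ is
periodic and positive, $w$ has Gaussian decay, which justifies the
integrations by parts below. The middle identity in \eqref{eq:cell} is
\eqref{eq:grad}, unfolded to $\R^n$. From
$\nabla(\phi w)=-\phi w(z+\nabla u)$ we then get
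\begin{equation}
 \int\phi wz=0,\qquad
 -\int\phi w\,z\cdot\nabla u=\int\phi w(|z|^2-n).
 \label{eq:ibp}
\end{equation}

We first compare $w(0)$ with $\max w$, following
\citet{fradelizi1997}. The function $V=\log(\max w/w)$ is convex and
nonnegative, and vanishes at some $z_0$. Thus
$\int wV\le\int w\,(z-z_0)\cdot\nabla V=n\int w$. The probability
measure proportional to $\phi w$ has mean $0$, so Jensen's inequality
gives $V(0)\le C$. That is, $\max w\le Cw(0)=C/S(p)$.

A Gaussian sum over a cubic grid of spacing at least $2$ is at most
$C$ times its largest term. So the shares of all copies of $p$ add up
to at most $C/S(p)$ at every point. Applying the Cauchy--Schwarz
inequality to the self-interaction in \eqref{eq:lap}, we obtain from
stability that
\begin{equation}
 -\int\phi w\,z\cdot\nabla u\le\frac C{S(p)}\int\phi w|z|^2 .
 \label{eq:klstab}
\end{equation}
For large $S_0$, \eqref{eq:ibp} and \eqref{eq:klstab} give
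$\int w|z|^2\le C\int w$.

Suppose that $w(y)>w(0)/4$. Then $w(y)\ge c\max w$, and log-concavity
gives $w((z+y)/2)\ge c\,w(z)$ for all $z$. Hence
\[
 \int w(z)|z+y|^2dz\le C\int w|z|^2\le C\int w,
\]
which forces $|y|\le C$. This gives $R$. Log-concavity along rays now
gives the exponential bound in \eqref{eq:cell}. Inserting that bound
in \eqref{eq:klstab} gives the last claim.
\end{proof}

\begin{lemma}
\label{lem:harnack}
There is a constant $L$ such that the function
$S^*(x)=\max_{p}S(p)e^{-L|p-x|}$ satisfies
\[
 S(x)\le S(x)Z(x)\le CS^*(x)\ \text{ for all $x$},\qquad
 S(x)\ge cS^*(x)\ \text{ if }S^*(x)\ge S_0 .
\]
\end{lemma}

\begin{proof}
Let $S(p)\ge S_0$, let $\nu$ be a unit vector, and write $y=p'-p$. By
Lemma~\ref{lem:cell} and \eqref{eq:share},
\[
 \sum_{p'}e^{-|y|^2/2+R\nu\cdot y}\ge4S(p).
\]
The terms with $\nu\cdot y\le1/R$ contribute at most $3S(p)$, so the
others contribute at least $S(p)$. By \eqref{eq:cube},
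$\sum_{p'}e^{-|y|^2/4+R|y|}/S(p')\le C$. Comparing these two sums, we
find a point $p'$ with
\begin{equation}
 \nu\cdot y>1/R,\qquad S(p')\ge c_0\,S(p)\,e^{|y|^2/4},
 \label{eq:step}
\end{equation}
where $c_0>0$ is a constant. Fix $L>0$ with $c_0e^{L/R}>1$.

A unit cube at distance $t$ from $x$ contains at most $CS^*(x)e^{Lt}$
points of $\mathcal{P}$. Summing over cubes gives the upper bound.

Now let $S^*(x)\ge S_0$, and let $p$ attain the maximum. Then
$S(p)\ge S^*(x)\ge S_0$. Suppose that $d=|x-p|\ge2L$, and use
\eqref{eq:step} with $\nu=(x-p)/d$. We have
\[
 |x-p'|\le d-\nu\cdot y+\frac{|y|^2}{2d}
 \le d-\frac1R+\frac{|y|^2}{4L}.
\]
So $S(p')e^{-L|x-p'|}\ge c_0e^{L/R}S^*(x)$, a contradiction. Hence
$d<2L$. By the count of points in cubes, the points farther than a
large constant from $x$ contribute at most $S^*(x)/2$ to $S(p)$. So at
least $S^*(x)/2$ points lie within that distance of $x$, and
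$S(x)\ge cS^*(x)$.
\end{proof}

Note that $\log S^*$ is $L$-Lipschitz. On the set $\{S^*\ge S_0\}$ we
have $S\asymp S^*$ and $Z\le C$. Since $\nabla\log S=-\av z$, we also
have $|\nabla u|\le C$ there. Fix $S_1\ge S_0$ such that $S^*\ge S_1$
implies $S\ge S_0$.

\subsection{Propagation across the region}
\begin{lemma}
\label{lem:local}
Let $1\le t\le\sqrt n/\sigma$, and suppose that $S^*\ge\mu\ge S_1$ on
$B(x,4t)$. If $\bar u$ is the mean of $u$ on $B(x,t)$, then
\[
 t^{-n}\int_{B(x,t)}|u-\bar u|^2\le C\lambda^2,\qquad
 \lambda=t^{-1}+\sigma+\mu^{-1/2}.
\]
\end{lemma}

\begin{proof}
Write $B_t=B(x,t)$. We first bound the tails. For $p\in B_{3t}$ and any
$q$, we have $S^*(q)\le Ce^{L|z_p|}S(p)$. By \eqref{eq:cell}, we also
have $S(q)\ge cS(p)e^{-|z_p|^2/2}$. Hence, at $q$,
\[
 |\nabla\log S|\le\av{|z|}\le\log Z\le\log(CS^*/S)\le C(1+|z_p|^2).
\]
With \eqref{eq:cube} and \eqref{eq:cell}, this gives
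\begin{equation}
 \sum_{p\in B_{3t}}\int_{|z_p|\ge t/2}w_p(1+|z_p|)|\nabla u|
 \le Ct^ne^{-ct}.
 \label{eq:tail}
\end{equation}

Let $\chi$ be a cutoff which equals $1$ on $B_{2t}$, vanishes outside
$B_{3t}$ and has $|\nabla\chi|\le C/t$. Multiply the last inequality of
\eqref{eq:cell} by $\chi(p)^2$ and sum over $p$. By \eqref{eq:cube} and
\eqref{eq:tail},
\[
 -\int_{B_{4t}}\phi\,\nabla u\cdot\av{\chi^2z}\le Ct^n\lambda^2 .
\]
We have $|\chi(p)^2-\chi(q)^2|\le C(\chi(q)|z_p|/t+|z_p|^2/t^2)$. Since
$Z\le C$ on $B_{4t}$, it follows that on this ball
\[
 -\av{\chi^2z}=\chi^2\nabla u+O(\lambda\chi+t^{-2}).
\]
Using $|\nabla u|\le C$ and Young's inequality, we conclude that
\begin{equation}
 \|\nabla u\|_{L^2(B_{2t})}\le C\lambda t^{n/2}.
 \label{eq:cacc}
\end{equation}

Let $Y$ be a smooth field with compact support in $B_t$, so that
$\|Y\|_2\le Ct\|\nabla Y\|_2$. Let $Y'$ be its convolution with a fixed
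mollifier supported in $B(0,1/2)$, and put $X=Y'/\phi$. Then $X$
vanishes outside $B_{3t/2}$, $\|X\|_\infty\le Ct\|\nabla Y\|_2$, and
\[
 |\nabla X|\le\eta:=Ce^{-|\cdot|}*(|\nabla Y|+\sigma|Y|),\qquad
 \|\eta\|_2\le C\|\nabla Y\|_2 .
\]
As in Lemma~\ref{lem:first}, $|\av X-X|\le\eta Z\le C\eta$ on $B_{2t}$.
The middle identity in \eqref{eq:cell} gives
$\int\phi\nabla u\cdot\av X=0$. Use \eqref{eq:cacc} inside $B_{2t}$ and
\eqref{eq:tail} outside, together with
$\|Y-Y'\|_2\le C\|\nabla Y\|_2$. The result is
\[
 \Big|\int u\dv Y\Big|\le C\lambda t^{n/2}\|\nabla Y\|_2 .
\]
By Bogovskii's theorem \citep[Section~III.3]{galdi2011}, there is
$Y\in W^{1,2}_0(B_t)$ with $\dv Y=u-\bar u$ and
$\|\nabla Y\|_2\le C\|u-\bar u\|_{L^2(B_t)}$, where $C$ depends only on
$n$. By density we may use this field, which proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:kl}
Let $\phi$ be positive and Lipschitz on the torus, and let
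$m=\int\phi$. There are constants $C_0$ and $C$ such that, if
$\sigma\le1/2$ and $N\sigma^n\ge C_0\log^2(1/\sigma)$, then every
stable configuration of $d_{KL}(\phi,f_P)$ satisfies
\[
 C^{-1}\le f_P\le C,\qquad
 d_{KL}(\phi,f_P)\le C\Big(\sigma^2+\frac1{N\sigma^n}\Big).
\]
\end{theorem}

\begin{proof}
Let $S^*$ attain its maximum at $x_0$. Then $S^*(x_0)\ge cM$. Put
$\mu=e^{-A}S^*(x_0)$, where the constant $A>8L$ is chosen below. We
take $C_0$ so large, depending on $A$, that
$\mu\ge\max\big(S_1,\log^2(1/\sigma)\big)$.

Suppose that $S^*$ takes the value $\mu$, and let $x_1$ be a nearest
such point to $x_0$. Then $d=|x_1-x_0|$ satisfies
$8\le d\le\sqrt n/\sigma$, and $S^*\ge\mu$ on $B(x_0,d)$.
Lemma~\ref{lem:local} applies to the balls $B(x_0,t)$ with
$1\le t\le d/4$. It also applies to the balls $B(y,|y-x_1|/4)$, where
$y$ lies on the segment $[x_0,x_1]$ and $|y-x_1|\ge4$.

From these balls select a chain whose radii grow geometrically from
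$1$ to $d/4$ and then shrink geometrically to $1$, with consecutive
balls overlapping in a fixed fraction of their volumes. The chain has
$O(\log(1/\sigma))$ members, and the reciprocals of their radii have a
bounded sum. By Lemma~\ref{lem:local}, the means of $u$ on the first
and last balls differ by at most
\[
 C+C(\sigma+\mu^{-1/2})\log(1/\sigma)\le C .
\]
On $B(x_0,d)$, the function $u-\log S^*$ has bounded oscillation. The
first and last balls lie within distance $5$ of $x_0$ and $x_1$
respectively. Hence $A=\log S^*(x_0)-\log S^*(x_1)\le C_1$, where $C_1$
does not depend on $A$. Choosing $A>C_1$ gives a contradiction.

Thus $S^*>\mu$ everywhere, and $S\asymp S^*(x_0)$. Since $\rho$ and
$\phi$ have the same mean, $|u|\le C$. Apply Lemma~\ref{lem:local} once
more, with $t=\sqrt n/\sigma$ and $\mu\ge cM$. In the original units it
gives
\[
 \int_\Q|u-\bar u|^2\le C(\sigma^2+M^{-1})
\]
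for a constant $\bar u$. The identity $\int_\Q\phi(e^u-1)=0$ gives
$|\bar u|\le C\|u-\bar u\|_1$. Finally,
\[
 d_{KL}(\phi,f_P)=\int_\Q\phi(e^u-1-u)\le C\int_\Q u^2
 \le C(\sigma^2+M^{-1}).\qedhere
\]
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:kl} also hold in a cube if the
sensing functions are reflected at the walls. Reflect $\phi$ and the
agents to obtain $2^nN$ agents on a torus. A stable configuration in
the cube becomes a critical configuration on the torus. By the
Cauchy--Schwarz inequality, the right side of \eqref{eq:lap} is
nonnegative once the self-interaction is multiplied by $2^n$. This
factor changes only the constants in the proofs.
\end{remark}

\section{Control Laws}
\label{sec:control}
We return to the original units. Consider single integrator agents
with the gradient law
\begin{equation}
 \dot p_i=-N\nabla_iE=-m\,\nabla(K*\xi)(p_i).
 \label{eq:law}
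\end{equation}
This is the usual time scale of the blob method, in which the velocity
depends on the team only through $f_P$. For the $\Lt$ distance, the
law is an attraction up the gradient of $K*\phi$ plus a pairwise
Gaussian repulsion. For $n=2$, a differential drive robot tracking a
point off its wheel axis realizes \eqref{eq:law} exactly, by the input
transformation used in \citet{razak2019}.

\subsection{Convergence from almost every initial configuration}
\begin{corollary}
Let $D$ be real analytic, as it is in all five examples above. Then
every solution of \eqref{eq:law} converges, and for almost every
initial configuration the limit is stable. Under the hypotheses of
Theorem~\ref{thm:main} or~\ref{thm:kl}, such a limit satisfies the
corresponding bound.
\end{corollary}

\begin{proof}
The cost is real analytic in $P$ on the compact manifold $\Q^N$, so
every gradient trajectory converges \citep{lojasiewicz1984}. At a
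critical point which is not stable, the Hessian has a negative
eigenvalue. The derivative of the time-one map there has an eigenvalue
greater than one. For a $C^1$ diffeomorphism, the points attracted to
such fixed points form a null set \citep{lee2019}.
\end{proof}

\subsection{Convergence time}
To bound the time, we need a version of Theorem~\ref{thm:main} for
approximate critical points. It uses only the total Laplacian
$\Delta E=\sum_i\Delta_iE$.

\begin{lemma}
\label{lem:pl}
Let $D$ be admissible with $1<\alpha\le2$, and let
Assumption~\ref{ass:pos} hold. For every $\tau>0$ there is $c_1>0$ such
that every configuration with $\eps\le c_1$ and $E\ge E_\star+\tau$
satisfies
\[
 \sum_i|\nabla_iE|\ge c_1(1+E)\qquad\text{or}\qquad
 \sigma^2\Delta E\le-c_1 .
\]
\end{lemma}

\begin{proof}
Put $H=1+\int\psi$. Since $\alpha>1$, we have $H\asymp1+E$. If the
lemma fails, there is a sequence of configurations with
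\[
 \eps\to0,\qquad E\ge E_\star+\tau,\qquad
 \sum_i|\nabla_iE|=o(H),\qquad \sigma^2\Delta E\ge-o(1).
\]
Lemma~\ref{lem:second} with $\eta=1$ gives $\|W\|_2^2=o(H)$. By
Lemmas~\ref{lem:first} and~\ref{lem:mom},
\[
 \Big|\int F\cdot X\Big|\le o(H)\,\|X\|_{C^1}
 \quad\text{for all }X\in C^1 .
\]
By the Hahn--Banach theorem, $F=\mu_0+\dv\mu_1$ for measures
$\mu_0,\mu_1$ of total variation $o(H)$. The weak $L^1$ estimate,
applied after mollification, shows that $\psi_1/H\to0$ in measure.

The fields $b(\phi,\rho)\nabla\phi/H$ are bounded in $L^1$, and
convolution with an integrable kernel is compact on $L^1(\Q)$. So,
along a subsequence, $\psi_0/H$ converges in $L^1$ to some $h$. Then
$\psi/H\to h$ in measure. Also $\psi\ge0$ and
$\int\psi/H=\int\psi_0/H\to\int h$. By Scheff\'e's lemma, $\psi/H\to h$
in $L^1$.

If $H\to\infty$ along a subsequence, then $\int h=1$. But $\int\rho=m$
forces $\psi/H\to0$ in measure, a contradiction. So $H$ is bounded,
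and $\psi$ converges in $L^1$ along a further subsequence. The
quantities $\rho$, $b(\phi,\rho)$ and $D(\phi,\rho)$ are continuous
functions of $(\phi,\psi)$ bounded by $C(1+\psi)$, so they converge in
$L^1$ as well. Since $F\to0$ as a distribution, Lemma~\ref{lem:limit}
identifies the limit of $\rho$ as $\rho_\star$. Hence $E\to E_\star$,
a contradiction.
\end{proof}

\begin{theorem}
\label{thm:time}
Let $\phi$ be positive and Lipschitz on the torus, let $D$ be
admissible with $1<\alpha\le2$, and let Assumption~\ref{ass:pos} hold.
For every $\tau>0$ there are $T,c>0$, independent of $N$ and $\sigma$,
with the following property. If $\sigma\le c$ and $N\sigma^n\ge1/c$,
then the solution of \eqref{eq:law} satisfies
\[
 E(P(t))\le E_\star+\tau\qquad\text{for all }t\ge T,
\]
for all initial configurations outside a subset of $\Q^N$ of volume at
most $e^{-cN/\sigma^2}$.
\end{theorem}

\begin{proof}
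Take $c_1$ from Lemma~\ref{lem:pl}, and put $T=1+c_1^{-2}$. Since $E$ is
nonincreasing, it suffices to bound the volume of the set $\Omega$ of
initial configurations with $E(P(T))>E_\star+\tau$.

Fix a trajectory which starts in $\Omega$. Let $J\subset[0,T]$ be the
set of times at which the first alternative of Lemma~\ref{lem:pl}
holds. On $J$,
\[
 \dot E=-N\sum_i|\nabla_iE|^2\le-\Big(\sum_i|\nabla_iE|\Big)^2
 \le-c_1^2(1+E)^2 .
\]
We integrate the derivatives of $1/(1+E)$ and $\log(1+E)$. Since
$0\le E\le C\sigma^{-2n}$, this gives
\[
 |J|\le c_1^{-2},\qquad
 \int_J(1+E)\,dt\le Cc_1^{-2}\log(1/\sigma).
\]
By Lemma~\ref{lem:second} and the bound $\int\rho^{\alpha-1}\le C$, we
have $\sigma^2\Delta E\le C\sigma^2(1+E)+C/M$ at all times. The
complement of $J$ in $[0,T]$ has length at least $1$, and
$\sigma^2\Delta E\le-c_1$ there. Therefore
\[
 \int_0^T\sigma^2\Delta E\,dt
 \le-c_1+Cc_1^{-2}\big(\sigma^2\log(1/\sigma)+M^{-1}\big)
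 \le-\frac{c_1}2
\]
when $\sigma$ and $1/M$ are small.

By Liouville's formula, the Jacobian of the time-$T$ map is
$\exp(-N\int_0^T\Delta E\,dt)$. On $\Omega$ it is thus at least
$e^{c_1N/2\sigma^2}$. The map is injective and $\Q^N$ has volume one.
Hence $\Omega$ has volume at most $e^{-c_1N/2\sigma^2}$.
\end{proof}

\begin{remark}
The exceptional set is small enough to allow clustered starts. Take
any initial positions, for example all equal, and perturb each
independently and uniformly in a ball of radius $e^{-1/\sigma}$. The
joint density is at most $(Ce^{n/\sigma})^N$. So for small $\sigma$,
the conclusion of Theorem~\ref{thm:time} fails with probability at
most $e^{-cN/2\sigma^2}$.
\end{remark}

\begin{remark}
For the $\Lt$ distance with $m=\int\phi>0$, Lemma~\ref{lem:pl} and
Theorem~\ref{thm:time} hold with $E_\star=0$ for every Lipschitz
$\phi\ge0$, whatever the shape of its support. In this case positivity
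was used only in Lemma~\ref{lem:limit}, where we can argue as follows.
The function $g-\phi$ is constant on each component of $\{g>0\}$. A
component with a positive constant is closed and so equals $\Q$, which
contradicts $\int g=\int\phi$. Hence $g\le\phi$, and so $g=\phi$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We have shown that, on a torus, distance based coverage with the sum
aggregate does not need global optimization. For admissible distances,
positive Lipschitz targets and matched mass, every stable
configuration reproduces the target as $\sigma\to0$, under the same
condition $N\sigma^n\to\infty$ that the best configuration needs. For
other masses, the slope of the distance at zero decides whether bad
local minima can persist. For the $\Lt$ and $\chi^2$ distances, the
gradient law reaches a prescribed accuracy in bounded time from all
but an exponentially small set of initial configurations.

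Several questions remain open. We do not know whether the factor
$\log^2(1/\sigma)$ in Theorem~\ref{thm:kl} is needed, and we have no
time bound for that divergence or for $\alpha\le1$. The constants in
Theorems~\ref{thm:main} and~\ref{thm:time} come from compactness and
are not explicit. We have not treated general boundaries, sensors of
limited range, or a density which must be learned during the
deployment.

\end{document}
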